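# How Long Must a Vertex Signature Be? Tight Bounds for Top-k Identity Resolution in Sparse Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to find a vertex of one network in a second network is to summarize its structural position by a short signature and retrieve the $k$ best candidates. We ask how long the signature must be. Our setting is a pair of correlated sparse random networks with finitely many vertex types and edge weights, constant edge noise, and a giant component of shared edges.

We prove that any $b$-bit signature computed from the first network puts the true vertex in the top $k$ with probability $O(b^{1/\theta}/\log(n/k))$, for an explicit exponent $\theta>1$. For Erdős–Rényi networks with mean degree $\lambda$ and correlation $s$, the exponent is $\theta=\ln\lambda/\ln(\lambda s)$. The bound allows unlimited computation, a search procedure that sees the whole second network, and $n^{1-\varepsilon}$ random seed matches.

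Conversely, whenever correlation is detectable in the limiting trees, a signature made of the most reliable paths from a vertex has constant accuracy with $O(\log^\theta(n/k))$ bits. In that regime the optimal length is therefore $\Theta(\log^\theta(n/k))$.

**Keywords:** Vertex similarity; Identity resolution; Network embedding; Lower bound

## 1. Introduction

Comparing vertices across disconnected networks underlies de-anonymization, network alignment and role transfer. The usual method gives each vertex a vector of structural features and searches among the vectors. ReFeX [11] uses recursively aggregated local statistics. Panther++, due to Zhang et al. [19], uses the $D$ largest random-path similarities of the vertex, with $D=50$ chosen empirically. Its authors evaluate it by *identity resolution*: given an author in one co-author network, is the same author among the top $k$ results in another?

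Their analysis bounds the number of paths needed to estimate the features. It leaves open how many features are needed to recognize a vertex, and which features are best. Counting shows that about $\log_2(n/k)$ bits are necessary, and we know of no better published bound for arbitrary signatures.

There are two obstacles to improving this bound. First, a signature can depend on the entire network, through long walks, eigenvectors or a canonical labeling. Second, the search procedure can exploit the entire second network, which shares a linear number of edges with the first.

We overcome both obstacles for sparse correlated random networks. Call the *reliability* of a path the probability that it also appears in the second network. A typical vertex starts about $p^{-\beta}$ paths of reliability at least $p$, where $\beta>1$ depends on the model. Its $b$ most reliable paths take $O(b)$ bits to describe, and about $b^{1-1/\beta}$ of them survive.

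Our main result is that **no $b$-bit signature carries more than $O(b^{1-1/\beta})$ information useful for finding the vertex**. Constant accuracy therefore needs $\Omega(\log^\theta(n/k))$ bits, with $\theta=\beta/(\beta-1)$. Under the standard tree detectability condition [8], listing the most reliable paths attains this bound.

One consequence is that, in these models, the accuracy of every embedding with fixed dimension and $O(\log n)$-bit coordinates tends to zero for $k\le n^{1-\varepsilon}$. This includes Panther++ with any path length.

**Organization.** Section 2 defines the problem and states the results. Section 3 gives the signature and proves both bounds. Section 4 presents applications, Section 5 discusses earlier work, and Section 6 concludes.

## 2. Problem Formulation

**Definition 1. Correlated Weighted Networks.** Fix types $1,\dots,\tau$ with probabilities $\nu_i>0$, a finite set $\mathcal W$ of weights, rates $a_{ij}(w)=a_{ji}(w)\ge0$, and reliabilities $s(w)\in(0,1)$. Give $n$ vertices independent types. Independently for each pair of vertices, of types $i$ and $j$, at most one of the following occurs, where $w$ ranges over $\mathcal W$:

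- an edge of weight $w$ is placed in both $G$ and $G'$, with probability $a_{ij}(w)s(w)/n$;
- it is placed in $G$ only, with probability $a_{ij}(w)(1-s(w))/n$;
- it is placed in $G'$ only, with probability $a_{ij}(w)(1-s(w))/n$.

Weights are visible and types are hidden.

One type and one weight, with rate $\lambda$, give the correlated Erdős–Rényi model [18]. Several types give communities and unequal expected degrees [3]. Put $\Lambda=\max\{1,\max_{ij}\sum_w a_{ij}(w)\}$. All constants may depend on the model, which is fixed as $n$ grows.

**Definition 2. Reliability Exponent.** Let $\rho(x)$ be the spectral radius of the matrix
$$A(x)_{ij}=\sum_w a_{ij}(w)\,\nu_j\,s(w)^x .$$
We assume throughout that $A(0)$ is irreducible and that $\rho(1)>1$, so the shared edges form a giant component. The function $\rho$ is continuous and strictly decreases to zero. Define $\beta>1$ and $\theta>1$ by
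$$\rho(\beta)=1,\qquad \theta=\frac{\beta}{\beta-1}.$$

**Problem 1. Top-$k$ identity resolution.** The vertices of $G$ and $G'$ are renamed by two independent uniform permutations. An *encoder* receives $G$ and a uniformly random vertex $u$, and outputs a signature $M\in\{0,1\}^b$. A *decoder* receives $M$ and $G'$, and outputs at most $k$ vertices. The *accuracy* is the probability that the list contains $u$. How large must $b$ be for a given accuracy?

The two procedures may share randomness and have no time limit. In the version with $\sigma$ *seeds*, a uniformly random list of $\sigma$ distinct vertices is marked, with matching indices, in both networks.

**Theorem 1.** *For every $\varepsilon\in(0,1]$ there is a constant $C$ such that, for all $b\ge1$ and $1\le k<n$, every scheme with $b$-bit signatures and at most $n^{1-\varepsilon}$ seeds has accuracy at most*
$$C\,\frac{b^{1/\theta}}{\ln(n/k)} .$$

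The converse uses the local limit of the networks. In the *full tree*, a vertex of type $i$ has $\mathrm{Poisson}(a_{ij}(w)\nu_j)$ children of type $j$ attached by weight $w$. The *shared tree* has these rates multiplied by $s(w)$. We use two laws on pairs of rooted weighted trees, with types erased.

- Under $Q_{ij}$, the trees are independent full trees with root types $i$ and $j$.
- Under $P_i$, we draw a shared tree with root type $i$ and extend it twice, independently. An extension gives every shared vertex extra children at rates $a_{ij}(w)\nu_j(1-s(w))$, each with its own full tree.

**Definition 3. Detectability.** Let $P=\sum_i\nu_iP_i$ and $Q=\sum_{ij}\nu_i\nu_jQ_{ij}$. The model is *detectable* if there is $\gamma_0>0$ such that, for every $\eta>0$, some set $\mathcal A$ of pairs of trees truncated at a finite depth has $P(\mathcal A)\ge\gamma_0$ and $Q(\mathcal A)\le\eta$.

This is the one-sided testing condition of Ganassali, Massoulié and Lelarge [8]. For Erdős–Rényi networks, they conjecture that it is necessary for polynomial-time partial alignment.

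Let $\zeta_i$ be the probability that the shared tree with root type $i$ is infinite. Let $\zeta^*>0$ be the probability that at least three children of the root have infinite shared subtrees, when the root type has law $\nu$.

**Theorem 2.** *Suppose the model is detectable, and let $0<z<\zeta^*$. For all large $n$ and all $1\le k\le n/2$, there is a scheme without seeds that has accuracy at least $z$ and length $O(\ln^\theta(n/k))$. Its decoder uses only signatures of that length for the vertices of $G'$.*

Thus, in a detectable model, the least $b\ge1$ that gives a fixed accuracy in $(0,\zeta^*)$ is $\Theta(\ln^\theta(n/k))$.

## 3. Optimal Signatures Using Reliable Paths

A natural baseline records the whole ball of some radius around a vertex. This spends as many bits on fragile paths as on paths that are likely to survive. We instead select paths by reliability.

### 3.1 Reliable Path Selection

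**Cuts and Cores.** In a rooted weighted tree, let $\mathrm{rel}(x)$ be the product of $s(w)$ along the path from the root to $x$. For $0<p\le1$, the *$p$-cut* consists of the vertices with $\mathrm{rel}<p$ whose parent has $\mathrm{rel}\ge p$. The *$p$-core* consists of the cut and all vertices with $\mathrm{rel}\ge p$.

**Similarity Score.** Fix a number $K$, a depth $\ell$, and a finite set $\mathcal A$ of pairs of trees of depth at most $\ell$. Suppose a rooted weighted tree $F$ is embedded in the $p$-cores of both $t$ and $t'$, preserving roots and weights. A vertex in the $p$-cut of $F$ is *good* if the depth-$\ell$ descendant trees of its two images form a pair in $\mathcal A$. Define
$$\mathrm{score}(t,t')=\max\big(K\cdot\#\{\text{good vertices}\}-\#\{\text{edges of }F\}\big),$$
where the maximum is over $F$ and both embeddings. This adapts the tree matching weight of [7].

Every core has depth at most $h_0=\lfloor\ln p/\ln s_{\max}\rfloor+1$, where $s_{\max}=\max_w s(w)$. Put $h=h_0+\ell+1$, and let $D_0$ be a size limit.

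> **Algorithm 1: Signature of $u$**
> 1. If the ball of radius $h$ around $u$ is not a tree, return *blank*.
> 2. For each neighbor $x$ of $u$, take the branch rooted at $x$ that leads away from $u$. Keep its $p$-core and $\ell$ generations below its cut.
> 3. Return the unlabeled weighted tree formed by $u$ and these branches. Return *blank* if it has more than $D_0$ vertices.

> **Algorithm 2: Search for $u$**
> 1. Accept $v\in G'$ if three distinct branches of $u$ can be paired with three distinct branches of $v$, each pair scoring at least $p^{1-\beta}$. Blank signatures match nothing.
> 2. Return the accepted vertices, keeping any $k$ if there are more.

The use of three branches is the dangling-tree device of [7, 8].

### 3.2 Theoretical Analysis: Accuracy

**Preliminaries.** Let $\xi$ be a positive vector with $A(\beta)\xi=\xi$ and entries at most 1. Write $\xi(x)$ for its entry at the type of $x$. The first two lemmas are standard arguments with the additive martingale of a branching random walk [2].

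**Lemma 1.** *For every root type, the expected size of the $p$-core is at most $C_1p^{-\beta}$ in the full tree and at most $C_1p^{1-\beta}$ in the shared tree.*

*Proof.* In the full tree, give $x$ the mass $\mathrm{rel}(x)^\beta\xi(x)$. Replacing a vertex by its children preserves expected mass. The $q$-cut has bounded depth, so its expected mass equals the mass of the root. Its vertices have reliability at least $q\min_w s(w)$. Hence its expected size is $O(q^{-\beta})$.

The shared tree arises from the full tree by keeping each edge with probability $s(w)$ and taking the component of the root. A vertex of the $q$-cut is kept with probability less than $q$. So the shared $q$-cut has expected size $O(q^{1-\beta})$.

Let $x$ be a non-root vertex of the $p$-core. Let $q$ be the largest power $s_{\max}^j$, $j\ge0$, that is at most the reliability of its parent. Then $x$ lies in the $q$-cut and $q>ps_{\max}$. Summing the two geometric series over these values of $q$ proves the lemma. ∎

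**Lemma 2.** *For every $\delta>0$ there is $c>0$ such that, for all small $p$ and every root type $i$, the shared $p$-cut has at least $cp^{1-\beta}$ vertices with probability at least $\zeta_i-\delta$.*

*Proof.* In the shared tree, give $x$ the mass $\mathrm{rel}(x)^{\beta-1}\xi(x)$. Let $\Delta_x$ be the total mass of its children minus its own mass. These increments are orthogonal, with conditional mean zero and conditional variance $O(\mathrm{rel}(x)^{2\beta-2})$. Since $2\beta-1>\beta$,
$$\mathbb E\sum_x\mathrm{rel}(x)^{2\beta-2}=\sum_{j\ge0}\big(A(2\beta-1)^j\mathbf 1\big)_i<\infty .$$
The mass of the $p$-cut is $Z_p=\xi_i+\sum_{\mathrm{rel}(x)\ge p}\Delta_x$. As $p\to0$, it therefore converges in $L^2$ to a variable $Z\ge0$ with mean $\xi_i$.

Let $f_i=\Pr(Z>0)$, so $0<f_i\le\zeta_i$. Splitting at the root shows that $f$ and $\zeta$ both solve $y=1-\exp(-A(1)y)$, coordinatewise. If $c'=\min_i f_i/\zeta_i$ were less than 1, strict concavity would give $f_i>c'\zeta_i$ for every $i$, a contradiction. Hence $f=\zeta$. The lemma follows because the cut has at least $Z_pp^{1-\beta}$ vertices. ∎

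**Lemma 3.** *In a detectable model there is $\gamma>0$ with the following property. For every $\eta>0$, there are a depth $\ell$ and a finite set $\mathcal A$ with $P_i(\mathcal A)\ge\gamma$ and $Q_{ij}(\mathcal A)\le\eta$ for all $i,j$.*

*Proof.* Take $\mathcal A_0$ from Definition 3, with error $\eta_0$. Some type $i_0$ has $P_{i_0}(\mathcal A_0)\ge\gamma_0$. Also $Q_{ij}(\mathcal A_0)\le\eta_0/\min_l\nu_l^2$ for all $i,j$.

Accept two trees if they have vertices at a common depth at most $\tau$ whose truncated descendant trees form a pair in $\mathcal A_0$. By irreducibility, a shared tree of any root type reaches type $i_0$ within depth $\tau$ with probability at least a constant $c>0$. Thus the acceptance probability is at least $c\gamma_0$ under each $P_i$. By a union bound it is $O(\eta_0)$ under each $Q_{ij}$.

Choose $\eta_0$ small, and pass to a finite subset that retains probability $\gamma=c\gamma_0/2$ under each $P_i$. ∎

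**Score Guarantee.** We next amplify this fixed test.

**Lemma 4.** *In a detectable model, for every $\delta>0$ there are $K,\ell,\mathcal A$ such that, for all small $p$, all types $i,j$ and all $y\ge0$,*
$$P_i(\mathrm{score}\ge p^{1-\beta})\ge\zeta_i-3\delta,\qquad Q_{ij}(\mathrm{score}\ge y)\le2e^{-y}.$$

*Proof.* Take $c$ from Lemma 2 and $\gamma$ from Lemma 3. Set
$$K=\frac{2(1+C_1/\delta)}{\gamma c},\qquad \omega=8|\mathcal W|\Lambda^2,\qquad \eta=\omega^{-K}.$$
Then take $\ell$ and $\mathcal A$ from Lemma 3.

Under $P_i$, let $F$ be the shared $p$-core. With probability at least $\zeta_i-2\delta$, it has at least $cp^{1-\beta}$ cut vertices and at most $(C_1/\delta)p^{1-\beta}$ edges. Given $F$ and its types, the cut vertices are good independently, each with probability at least $\gamma$. For small $p$, Chebyshev's inequality gives at least $\gamma cp^{1-\beta}/2$ good vertices, except with probability $\delta$. The score is then at least $p^{1-\beta}$.

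Under $Q_{ij}$, we may assume that every cut vertex of $F$ is good, since deleting any other cut vertex raises the score. There are at most $(4|\mathcal W|)^d$ weighted plane trees with $d$ edges. By the Poisson factorial moments, each has at most $\Lambda^{2d}$ pairs of embeddings in expectation. Given the two cores and their types, $g$ specified pairs of cut vertices are all good with probability at most $\eta^g$. Since $\eta\omega^K=1$,
$$\mathbb E\,\omega^{\mathrm{score}}\le\sum_{d\ge0}(4|\mathcal W|\Lambda^2)^d\omega^{-d}=2 .$$
Markov's inequality and $\omega>e$ complete the proof. ∎

**Proof of Theorem 2.** Fix a small $\delta$ and the parameters of Lemma 4. Choose $p$ so that $p^{1-\beta}=C_2\ln(n/k)$, with $C_2$ a large constant. Then $h=O(\log\log n)$.

By Lemma 1, the tree kept by Algorithm 1 has expected size $O(p^{-\beta})$ in the branching model. Let $D_0$ be $1/\delta$ times this bound. A weighted tree takes $O(1)$ bits per vertex, so the signature has length $O(D_0)=O(\ln^\theta(n/k))$.

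*The true vertex.* Consider the ball of radius $3h$ around $u$ in $G\cup G'$, recording which networks contain each edge. Its expected size is $n^{o(1)}$. The usual breadth-first coupling shows that, with probability $1-o(1)$, it is a tree and agrees with the corresponding branching process.

In that process, the shared children of the root have independent pairs of branches, with law $P_j$ at a child of type $j$. For root type $i$, the number of these children with score at least $p^{1-\beta}$ is Poisson, with mean at least $(A(1)\zeta)_i-3\Lambda\delta$. The number with infinite shared subtrees is Poisson with mean $(A(1)\zeta)_i$. Allowing for blank signatures, $u$ is accepted with probability at least $\zeta^*-(3\Lambda+2)\delta-o(1)$.

*False vertices.* Suppose that the ball above is a tree and that $v\ne u$ is accepted. We claim that one of its three pairs of branches is vertex-disjoint, even when $u$ and $v$ are included with their branches.

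This is immediate if $u$ and $v$ are more than $2h$ apart in $G\cup G'$. Otherwise both signatures lie in the tree. At most one branch of $u$ points toward $v$, and at most one branch of $v$ points toward $u$. A remaining pair proves the claim.

Now fix distinct vertices $u,x,v,x'$, and typed truncated branches $t,t'$ with fewer than $D_0$ vertices each and root types $i,j$. The probability that $ux\in G$, $vx'\in G'$, and these branches occur disjointly at $x,x'$ is at most
$$(1+o(1))\,(\Lambda/n)^2\,\nu_i\nu_j\,Q_{ij}(t,t'),\tag{1}$$
where types are retained in $Q_{ij}$.

To verify (1), note that $t$ has at most $n^{|t|-1}/|\mathrm{Aut}(t)|$ labelings. Each non-root vertex contributes a factor $a\nu/n$ for its type and parent edge. The same holds for $t'$. Call a vertex *expanded* if the truncation keeps all its children. Expanded vertices have no edges, in their own network, to the $n-O(D_0)$ remaining vertices. This has probability
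$$(1+O(D_0^2/n))\exp\Big(-\sum_{y\text{ expanded}}\lambda(y)\Big),$$
where $\lambda(y)$ is the mean offspring number for the type of $y$. Together these factors give the branching probabilities in (1).

Sum (1) over $x,v,x'$ and over pairs with score at least $p^{1-\beta}$. By Lemma 4, the expected number of such configurations is at most
$$4\Lambda^2n\,(k/n)^{C_2}\le\delta k$$
for large $C_2$, since $k/n\le1/2$. So fewer than $k$ false vertices are accepted, except with probability $\delta+o(1)$. The accuracy is at least $\zeta^*-(3\Lambda+3)\delta-o(1)$, which exceeds $z$ for small $\delta$ and large $n$. ∎

### 3.3 Theoretical Analysis: Optimality

We now prove Theorem 1. We tell the decoder which edges are shared and give it a short list of candidates. A signature can then help in two ways.

- It can describe the shape of the shared $p$-core of $u$. That shape has entropy $O(p^{1-\beta})$.
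- It can describe how the core is attached to the rest of the network. The encoder does not know which attachment points survive, and we show that this yields only $O(pb)$ information.

The two terms balance at $p=b^{-1/\beta}$, which we fix from now on.

We may assume $b\le(\ln n)^\theta$ and that $n$ is large, since otherwise the theorem holds by the choice of $C$. Thus $h_0=O(\log\log n)$. All error terms below are uniform in $b$, $k$ and the scheme.

**Preliminaries.** Write $\mathrm{Ent}$ for entropy and $I$ for mutual information, in nats. If $Z$ is independent of $X$, then $I(M;X)\le I(M;X\mid Z)$. With the chain rule, this gives, for independent coordinates $X=(X_e)$,
$$\sum_eI(M;X_e)\le I(M;X)\le\sum_eI(M;X_e\mid X_{-e}).\tag{2}$$

We pass to a Poisson model. Given the types, let $H,N,N'$ be independent weighted multigraphs. Their edge counts are independent Poisson variables whose means are the three probabilities of Definition 1. Set $G=H+N$ and $G'=H+N'$, and extend the scheme arbitrarily to multigraphs. For a pair of vertices $e$, let $H_e$ be its vector of edge counts in $H$.

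A configuration with $d$ edges has likelihood ratio at most $e^{2\Lambda d/n}$ between the original and Poisson models. In the original model, $d\le2\Lambda n$ except with probability $e^{-n/3}$. So the original accuracy is at most $e^{4\Lambda^2}$ times the Poisson accuracy, plus $e^{-n/3}$. It suffices to treat the Poisson model.

Fix the scheme's own randomness at its best value, and let $\Omega$ denote the types and seeds. The random renaming remains. It implies that the law of $M$ given $(G,u)$ and the seeds is unchanged by any permutation of $(G,u)$ that fixes the seeds.

**Reduction to a Few Candidates.** Let $r=\lceil(n/k)^{\varepsilon/3}\rceil\ge2$. Draw independent uniform vertices $\mathbf v=(v_1,\dots,v_r)$ and a uniform index $J$, and set $u=v_J$.

An observer who knows $(\Omega,\mathbf v,H,M)$ can sample $N'$, run the decoder, and guess the first candidate in its list. Each of the other $r-1$ candidates lies in the list with probability at most $k/n$. Fano's inequality gives
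$$\text{accuracy}\le\frac{I(M;J\mid\Omega,\mathbf v,H)+\ln2}{\ln r}+\frac{(r-1)k}{n}.\tag{3}$$
The last term is at most $(k/n)^{2/3}\le1/\ln(n/k)$. It remains to show that the information in (3) is $O(b^{1/\theta})$.

**Reliable Neighborhoods.** For a weighted multigraph $\Gamma$, let $B_\Gamma(v)$ be the set of vertices reachable from $v$ by a path of reliability at least $p$. Let $\partial_\Gamma(v)$ be the set of its outside neighbors. Let $T_\Gamma(v)$ be the rooted graph on these two sets formed by all edges meeting $B_\Gamma(v)$. It has radius at most $h_0$, and $T_H(v)\subseteq T_G(v)$.

Every prefix of a path is at least as reliable as the path. This gives a stopping property:

**(S)** Changing $\Gamma$ on pairs disjoint from $B_\Gamma(v)$ changes neither $B_\Gamma(v)$ nor $T_\Gamma(v)$.

Let $L$ be the largest size of a ball of radius $2h_0$ in $G$. We need two rough estimates:
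$$\mathbb EL^2=n^{o(1)},\qquad\Pr(T_G(u)\text{ is not a tree})\le n^{-1+o(1)}.\tag{4}$$
For the first, the maximum degree $\Delta$ satisfies $\Pr(\Delta\ge d)\le n(e\Lambda/d)^d\le e^{-d}$ for $d\ge\ln n$, and $L\le(\Delta+1)^{2h_0}$. For the second, a non-tree contains a path from $u$ ending in a cycle, possibly a double edge, with $j\le2h_0+1$ edges in total. The expected number of these is at most $\sum_j jn^{j-1}(\Lambda/n)^j$.

Let $\mathcal E$ be the set of pairs that meet some $\partial_H(v_i)$ and no $B_H(v_j)$. Put $Y=(H_e)_{e\in\mathcal E}$. Let $\mathcal F$ consist of $\Omega$, $\mathbf v$, the labeled graphs $T_H(v_i)$, and the values of $H$ outside $\mathcal E$.

By (S), given $\mathcal F$ and $J$, the coordinates of $Y$ are independent and have their original Poisson laws. Also, $(\mathcal F,Y)$ is equivalent to $(\Omega,\mathbf v,H)$. Therefore
$$I(M;J\mid\Omega,\mathbf v,H)\le I(M;J\mid\mathcal F)+I(M;Y\mid\mathcal F,J).\tag{5}$$

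**Information in the Shape.**

**Lemma 5.** $I(M;J\mid\mathcal F)=O(p^{1-\beta})$.

*Proof.* Let $\mathcal G$ be the event that the graphs $T_H(v_i)$ are vertex-disjoint trees containing no seeds. It is determined by $\mathcal F$. By (4),
$$\Pr(\mathcal G^c)\le n^{o(1)}\big(r^2/n+rn^{-\varepsilon}\big).$$
So its complement contributes at most $\Pr(\mathcal G^c)\ln r=o(1)$.

On $\mathcal G$, suppose $T_H(v_i)$ and $T_H(v_j)$ have the same *shape*, meaning that they are isomorphic as rooted trees with types and weights. Exchange them by this isomorphism and fix all other vertices. This permutation preserves the types, the seeds, $\mathcal E$, and $H$ outside $\mathcal E$. It therefore preserves the conditional law of $G$, and it sends $v_i$ to $v_j$.

Thus the conditional law of $M$ depends on $J$ only through the shape of $T_H(v_J)$. The information on $\mathcal G$ is at most the entropy of that shape, using one extra symbol for non-trees. Shapes have a prefix code with $O(1)$ bits per vertex, so this entropy is $O(\mathbb E|T_H(u)|)$.

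Counting self-avoiding paths bounds $\mathbb E|T_H(u)|$ by the expected size of the shared $p$-core. Lemma 1 completes the proof. ∎

**Information in the Attachments.** The right side of (2) is not bounded by the length of $M$ in general: a single parity bit can be informative about every coordinate given the others. We use the encoder's unshared edges to exclude this behavior.

Let $m=\lceil s_{\max}/(1-s_{\max})\rceil$. Write $N=X+N^\circ$, where the two parts are independent Poisson multigraphs and $X$ has $1/m$ times the rates of $H$. Let $\iota_e=\iota_e(\Omega,u,H)$ be the mutual information of $M$ and $X_e$ under the conditional law given $(\Omega,u,H)$. By the left side of (2), for every value of the conditioning,
$$\sum_e\iota_e\le b.\tag{6}$$

**Lemma 6.** $I(M;Y\mid\mathcal F,J)\le m\,\mathbb E\sum_{e\in\mathcal E}\iota_e$.

*Proof.* Fix $e$, and condition on a value of $(\Omega,\mathbf v,J,H_{-e})$. Write $H_e=X^1+\dots+X^m$, where $X^1,\dots,X^m,X_e$ are independent and identically distributed. The encoder sees these variables only through their sum. By exchangeability and then independence,
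$$I(M;X^j\mid X^1,\dots,X^{j-1})=I(M;X_e\mid X^1,\dots,X^{j-1})\le I(M;X_e\mid X^1,\dots,X^m).$$
The last quantity equals $I(M;X_e\mid H_e)$, which is the conditional expectation of $\iota_e$. Summing over $j$ bounds $I(M;H_e)$ by $m$ times this conditional expectation.

By (S), the event $e\in\mathcal E$ is determined by $(\mathbf v,H_{-e})$. On that event, conditioning on $(\mathcal F,J,Y_{-e})$ is the same as the conditioning above. Apply the right side of (2) to $Y$ given $(\mathcal F,J)$, and average. ∎

Every pair in $\mathcal E$ meets the boundary of some candidate. A false candidate is uniform and independent of $(\Omega,u,H,N)$. Its boundary meets a given pair with conditional probability at most $2L/n$. By (4) and (6), the false candidates together contribute at most $2rb\,\mathbb EL/n=o(1)$ to the expected sum. The next lemma treats the true candidate.

**Lemma 7.** $\mathbb E\sum_{e\text{ meets }\partial_H(u)}\iota_e\le2pb+o(1)$.

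*Proof.* Write $T=T_G(u)$ for the labeled neighborhood, and let $O_e$ be the event that $e$ is disjoint from $B_G(u)$. On $O_e$, let $\kappa_e$ be the mutual information of $M$ and $X_e$ under the conditional law given $(\Omega,u,H,T)$. Otherwise put $\kappa_e=0$.

Consider the variable that equals $T$ on $O_e$ and a dummy symbol otherwise. By (S), it is a function of $u$ and $G_{-e}$. It is therefore independent of $X_e$ given $(\Omega,u,H)$, and conditioning on it can only increase information. Hence
$$\iota_e\le\mathbb E[\kappa_e\mid\Omega,u,H]+\Pr(O_e^c\mid\Omega,u,H)\cdot O\!\left(\frac{\ln n}{n}\right),\tag{7}$$
where the last factor bounds $\mathrm{Ent}(X_e)$.

Suppose $T$ is a tree and $x\in\partial_H(u)$. The unique path from $u$ to $x$ in $T$ lies in $T_H(u)$, and so in $H$. Its reliability is less than $p$, because $x\notin B_H(u)$. In particular, $x\notin B_G(u)$.

It follows that the number of pairs meeting both $\partial_H(u)$ and $B_G(u)$ is at most
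$$L^2+nL\cdot\mathbf 1\{T\text{ is not a tree}\}.$$
By (4) and Cauchy–Schwarz, its expectation is at most $n^{1/2+o(1)}$. So the second terms of (7) contribute $o(1)$ in total.

For the first terms, condition on $(\Omega,u,T)$. Split $H$ into $H^{\rm in}$, on pairs meeting $B_G(u)$, and $H^{\rm out}$, on the other pairs. By (S) and Poisson thinning, $H^{\rm in}$ keeps each edge of $T$ independently with probability $s(w)$. It is independent of all coordinates on the other pairs, and those coordinates retain their original laws.

The graph $G$ is determined by $T$ and the outside coordinates. Thus $\kappa_e$ depends only on $(\Omega,u,T,H^{\rm out})$, and (2) gives $\sum_e\kappa_e\le b$.

Now condition also on $H^{\rm out}$, which fixes every $\kappa_e$. If $T$ is a tree, a given vertex belongs to $\partial_H(u)$ only if one specified path of reliability less than $p$ survives in $H^{\rm in}$. Each pair therefore meets $\partial_H(u)$ with conditional probability at most $2p$. We conclude that
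$$\mathbb E\sum_{e\text{ meets }\partial_H(u)}\kappa_e\le2pb+b\Pr(T\text{ is not a tree})=2pb+o(1).\qquad∎$$

**Proof of Theorem 1.** By (5), Lemmas 5–7, and the bound for false candidates,
$$I(M;J\mid\Omega,\mathbf v,H)=O(p^{1-\beta}+pb)=O(b^{1-1/\beta})=O(b^{1/\theta}).$$
Substitute this into (3) and use $\ln r\ge(\varepsilon/3)\ln(n/k)$. ∎

### 3.4 Complexity Analysis

Algorithm 1 explores a ball of radius $O(\log\log n)$, so it takes polylogarithmic expected time per vertex.

The score can be computed from the leaves upward. A pair of cut vertices has value $K$ if it is good and 0 otherwise. At a pair of inner vertices, take a maximum-weight matching between children with equal edge weights, where each matched pair earns its value minus one. The set $\mathcal A$ is a finite table independent of $n$.

Comparing two signatures thus takes time polynomial in $D_0$, and a query by linear scan takes $n\,\mathrm{polylog}(n)$ time. In detectable models, unlimited computation can shorten the signature by only a constant factor.

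## 4. Applications

**Fixed-Dimension Embeddings.** With $R$ sampled paths, each coordinate of a Panther++ vector lies in $\{0,1/R,\dots,1\}$. The vector therefore has at most $D\lceil\log_2(R+1)\rceil$ bits, whatever the path length. Theorem 1 gives the following.

**Corollary 1.** *Under Definitions 1 and 2, let $k\le n^{1-\varepsilon}$. An embedding of $G$ with $D$ coordinates of $O(\log n)$ bits, computed without seeing $G'$, has accuracy*
$$O\big(D^{1/\theta}(\log n)^{-1/\beta}\big).$$
*Constant accuracy requires $D=\Omega((\log n)^{\theta-1})$. This applies to Panther++ whenever $R\le n^{O(1)}$.*

This is consistent with the sampling guarantee of [19], which concerns the estimation of the coordinates.

**Unweighted Networks.** With one weight, $\rho(x)=\rho(0)s^x$. Hence
$$\theta=\frac{\ln\rho(0)}{\ln(s\rho(0))}.$$
Communities and degree variation affect the exponent only through the branching rate $\rho(0)$.

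For Erdős–Rényi networks, $\rho(0)=\lambda$. Detectability is known when $s>\sqrt\alpha$ and $\lambda$ is large enough in terms of $s$, where $\alpha\approx0.3383$ is Otter's constant [9, Theorem 3]. It is also known when $1<\lambda\le1.17$ and $\lambda s>1$; see [8] and [9, Remark 1.7].

**Corollary 2.** *In both ranges, with $s<1$, the optimal length for a fixed accuracy in $(0,\zeta^*)$ and $k\le n/2$ is*
$$\Theta\big((\ln(n/k))^{\ln\lambda/\ln(\lambda s)}\big).$$

In the first range, $\zeta^*\to1$ as $\lambda\to\infty$. In the second, the exponent takes every value in $(1,\infty)$.

**Effect of Weights.** Consider one vertex type with mean degree $\lambda$. Suppose the reliability of a random edge is nonconstant, with mean $\bar s$. A scheme that ignores weights works in the Erdős–Rényi model with correlation $\bar s$, where $\lambda\bar s^{\bar\beta}=1$.

Strict convexity gives $\lambda\,\mathbb E\,s^{\bar\beta}>1$, so $\beta>\bar\beta$ and $\theta<\bar\beta/(\bar\beta-1)$. If the weighted model is detectable, ignoring weights therefore increases the required length by at least a positive power of $\log(n/k)$.

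## 5. Related Work

Structural feature vectors for comparing networks include ReFeX [11] and Panther++ [19]. The latter supplies the top-$k$ task studied here. Seed-based de-anonymization was developed by Narayanan and Shmatikov [17] and analyzed for random graphs by, among others, Mossel and Xu [16].

Several alignment algorithms build provably good signatures. Mao, Rudelson and Tikhomirov [14] use polylogarithmic dimension at high constant correlation and at least logarithmic degree. Mao, Wu, Xu and Yu [15] reach Otter's threshold with polynomially many tree counts. Cheng, Wang and Ying [4] obtain almost quadratic running time using local tree tests. These works analyze particular signatures and do not bound the length of arbitrary ones.

The closest work is the tree-testing approach of [7, 8, 9]. For unweighted trees, Theorem 1(v) of [8] shows that detectability makes the log-likelihood ratio grow at least as fast as $(\lambda s)^d$ with depth $d$, with probability at least the survival probability. This already suggests the unweighted upper bound. Theorem 2 builds on their ideas and replaces depth by reliability. Our main contribution is Theorem 1, which shows that global features and compression cannot improve the resulting exponent.

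Known lower bounds for alignment include information-theoretic thresholds when both graphs are fully available [5], and hardness results based on low-degree polynomials [6, 13]. Inference from short messages goes back to Ahlswede and Csiszár [1]. For aligned correlated samples, the useful information can grow linearly with message length [10], whereas here it grows as a smaller power. Lemma 7 uses the familiar principle, behind Shearer's inequality and entropy sampling [12], that a short message says little about a random subset of independent coordinates.

## 6. Conclusion

We have determined, up to a constant factor, the signature length needed for top-$k$ identity resolution at any fixed accuracy below $\zeta^*$ in detectable sparse correlated random networks. It is $\Theta(\log^\theta(n/k))$, where $\theta=\beta/(\beta-1)$ and $\rho(\beta)=1$. Listing the most reliable paths from a vertex attains it.

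The lower bound does not need detectability, but we do not claim that it is tight without it. It assumes that the encoder does not see the second network and that the decoder receives one query signature. It does not cover encoders trained on both networks, networks with many short cycles, or unbounded expected degrees.
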